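\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\JG{\mathcal{JG}}

\title{A Short Proof of Higher Order Bounds for Jensen's Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jensen's inequality rests on the fact that a convex function lies above its tangent lines. Mazur, Dziarmaga, Ko\'scielniak, and Struski obtained higher order lower and upper bounds on the gap in this inequality for functions with a nonnegative derivative of order $2k$. We prove their theorem, under the same assumptions, by using the tangent line property $k$ times. No formula for the Taylor remainder is needed. We also give an independent proof of their bounds for the logarithm, in which one differentiation replaces the combinatorial part of the original argument.
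\end{abstract}

\section{Introduction}

The inequality of Jensen \cite{jensen} says that, for a convex function $f$ and a random variable $X$, \emph{Jensen's gap}
\[
\JG(f,X)=\E\{f(X)\}-f(\E X)
\]
is nonnegative. Its size matters in variational inference, where $f=-\log$ and the gap is the error made by replacing a log-likelihood with the evidence lower bound.

Mazur, Dziarmaga, Ko\'scielniak, and Struski \cite{mdks} bounded this gap from both sides whenever $f^{(2k)}\geq 0$. Their main result (Theorem~2 there) is obtained by integrating a pointwise inequality between $f$ and its Taylor polynomials, for which they appeal to Taylor's expansion. This inequality carries the whole content of the theorem (see Remark~\ref{rem:converse}), so a self-contained argument has to prove it. Their explicit bounds for $f=-\log$ (Theorem~4 there) then require reindexing a double sum, exchanging the order of summation, and applying a binomial summation identity.

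In this paper, we simplify both proofs. For the general theorem, we never compute or estimate the remainder. We only observe that nonnegativity passes from its derivative of order $2k$ to that of order $2k-2$, and so on down to the remainder itself. For the logarithm, we differentiate one polynomial and read off both the inequality and its coefficients from the result.

\section{Related Work}\label{sec:relwork}

The first order bounds $0\leq\JG(f,X)\leq\mathrm{cov}\{X,f'(X)\}$ combine Jensen's inequality with the converse due to Dragomir and Ionescu \cite{di}. They were applied to variational autoencoders in \cite{struski}. Refinements involving higher derivatives and moments were given in \cite{liao,lee,streeter} and, after \cite{mdks}, in \cite{mishra}. All these refinements work through the Taylor remainder.

The pointwise inequality itself is classical, and several proofs are available. Lagrange's remainder formula gives it at once, but that formula is usually proved with an auxiliary function and repeated use of Rolle's theorem. The integral formula needs repeated integration by parts and local integrability of $f^{(2k)}$. One may also differentiate the Taylor polynomial with respect to its center and telescope the resulting sum, which is the viewpoint behind Granata's characterization of higher order convexity \cite{granata}. W\k{a}sowicz \cite[Corollary~6]{wasowicz} constructs supporting polynomials without smoothness assumptions, as limits of interpolating polynomials.

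The closest argument to ours is that of Bary-Soroker and Leher \cite{bl}, who bound the Taylor remainder using only induction and monotonicity. An induction that removes one derivative at a time has to distinguish the two sides of the center, since the signs alternate on the left. We remove two derivatives at a time, so every step is the same implication and holds on the whole interval. In the machine learning literature, Bamler et al.\ \cite[Section~3.3]{bamler} used concavity and a stationary point to justify odd order Taylor bounds for the exponential function.

\section{Theory}\label{sec:theory}

We treat a general function first and the logarithm second. The two proofs are independent, and neither uses a result from the works cited above.

\subsection{General Bounds}

Let $f\colon(a,b)\to\R$, and let $X$ be a random variable with values in $(a,b)$ such that $X$ and $f(X)$ are integrable. We write $m=\E X$, so that $m\in(a,b)$, and fix a positive integer $k$. Our only tool is the tangent line property in its simplest form.

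\begin{lem}\label{lem:tangent}
If $h''\geq0$ on $(a,b)$ and $h(x)=h'(x)=0$ at some point $x\in(a,b)$, then $h\geq0$ on $(a,b)$.
\end{lem}

\begin{proof}
The function $h'$ is nondecreasing and vanishes at $x$, so $h$ attains its minimum at $x$.
\end{proof}

\begin{thm}[{\cite[Theorem 2]{mdks}}]\label{thm:main}
Suppose that $f$ is $2k$ times differentiable and $f^{(2k)}\geq0$ on $(a,b)$. Put $a_{i,j}=\frac{(-1)^j}{j!\,(i-j)!}$. Then
\begin{equation}\label{eq:central}
\sum_{i=1}^{2k-1}a_{i,0}f^{(i)}(m)\,\E\{(X-m)^i\}
\leq\JG(f,X)\leq
-\sum_{i=1}^{2k-1}a_{i,i}\,\E\{f^{(i)}(X)(X-m)^i\},
\end{equation}
and, in terms of raw moments,
\begin{equation}\label{eq:raw}
\sum_{i=1}^{2k-1}\sum_{j=0}^{i}a_{i,j}f^{(i)}(m)\,m^j\,\E X^{i-j}
\leq\JG(f,X)\leq
-\sum_{i=1}^{2k-1}\sum_{j=0}^{i}a_{i,j}\,m^{i-j}\,\E\{f^{(i)}(X)X^j\}.
\end{equation}
Each inequality holds whenever the expectations appearing in it are finite.
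\end{thm}

\begin{proof}
Let $S(x,y)=\sum_{i=1}^{2k-1}f^{(i)}(x)(y-x)^i/i!$. Fix $x\in(a,b)$ and put $g(y)=f(y)-f(x)-S(x,y)$. By construction, $g,g',\dots,g^{(2k-1)}$ vanish at $x$, and $g^{(2k)}=f^{(2k)}\geq0$. Applying Lemma~\ref{lem:tangent} successively to $g^{(2k-2)},g^{(2k-4)},\dots,g$, we get
\begin{equation}\label{eq:chain}
g^{(2k)}\geq0\;\Longrightarrow\;g^{(2k-2)}\geq0\;\Longrightarrow\;\cdots\;\Longrightarrow\;g\geq0.
\end{equation}
Thus $S(x,y)\leq f(y)-f(x)$ for all $x,y\in(a,b)$, and in particular
\[
S(m,X)\leq f(X)-f(m)\leq-S(X,m).
\]
Taking expectations gives \eqref{eq:central}. Expanding $(y-x)^i/i!=\sum_{j=0}^i a_{i,j}x^jy^{i-j}$ in $S$ before taking expectations gives \eqref{eq:raw}.
\end{proof}

For $k=1$, we recover the first order bounds recalled in Section~\ref{sec:relwork}. For $m=0$, we recover Corollary~1 of \cite{mdks}. The following remarks are not needed for the proof. The first weakens the assumption on $f$, and the second shows that the inequality $g\geq0$ is equivalent to the theorem.

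\begin{rem}\label{rem:weak}
It is enough that $f^{(2k-2)}$ exist and be convex, if $f^{(2k-1)}$ is read as its right derivative (which is monotone, hence measurable). Indeed,
\[
g^{(2k-2)}(y)=f^{(2k-2)}(y)-f^{(2k-2)}(x)-f^{(2k-1)}(x)(y-x)\geq0,
\]
because a convex function lies above its supporting lines. We may therefore enter the chain \eqref{eq:chain} at its second term. This covers, for example, $f(x)=|x|^3$ with $k=2$.
\end{rem}

\begin{rem}\label{rem:converse}
Suppose that the lower bound in \eqref{eq:central} holds for all random variables with at most two values. Fix $x,y\in(a,b)$. For small $t>0$, let $X$ equal $y$ with probability $\frac{t}{1+t}$ and $x-t(y-x)$ with probability $\frac{1}{1+t}$. Then $\E X=x$, and the lower bound reads $\E\{g(X)\}\geq0$, that is,
\[
g(y)+t^{-1}g\bigl(x-t(y-x)\bigr)\geq0.
\]
Since $g(x)=g'(x)=0$, letting $t\to0$ yields $g(y)\geq0$.
\end{rem}

\subsection{Bounds for Logarithmic Function}

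Now let $X>0$, with $X$ and $\log X$ integrable, and put $n=2k-1$.

\begin{thm}[{\cite[Theorem 4]{mdks}}]\label{thm:log}
Put $b_{k,j}=\frac{(-1)^j}{j}\binom{n}{j}$. Then
\begin{equation}\label{eq:logcentral}
\sum_{i=1}^{n}\frac{(-1)^i}{i}\,m^{-i}\,\E\{(X-m)^i\}
\leq\JG(-\log,X)\leq
-\sum_{i=1}^{n}\frac1i\,\E\{X^{-i}(X-m)^i\},
\end{equation}
and, in terms of raw moments,
\begin{equation}\label{eq:lograw}
\sum_{j=1}^{n}\Bigl(\frac1j+b_{k,j}\,m^{-j}\,\E X^j\Bigr)
\leq\JG(-\log,X)\leq
-\sum_{j=1}^{n}\Bigl(\frac1j+b_{k,j}\,m^{j}\,\E X^{-j}\Bigr).
\end{equation}
Each inequality holds whenever the expectations appearing in it are finite.
\end{thm}

\begin{proof}
Let $Q(u)=\sum_{i=1}^n(1-u)^i/i$. Its derivative is a geometric sum, so for $u>0$,
\[
Q'(u)=\frac{(1-u)^n-1}{u}=\sum_{j=1}^n(-1)^j\binom nj u^{j-1}.
\]
By the first expression, $Q(u)+\log u$ has derivative $(1-u)^n/u$, which has the sign of $1-u$ because $n$ is odd. Hence $Q(u)+\log u\leq Q(1)=0$. Taking $u=X/m$ and $u=m/X$, we obtain
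\begin{equation}\label{eq:logpoint}
Q(X/m)\leq\log m-\log X\leq-Q(m/X),
\end{equation}
and expectations give \eqref{eq:logcentral}. By the second expression and $Q(0)=\sum_{j=1}^n1/j$, we also have $Q(u)=\sum_{j=1}^n(1/j+b_{k,j}u^j)$. Inserting this form of $Q$ into \eqref{eq:logpoint} gives \eqref{eq:lograw}.
\end{proof}

The equality of the two forms of $Q$ is a classical identity, and the calculation is the one behind Euler's integral for harmonic numbers. In \cite{mdks}, Euler's integral is used separately, in the log-normal example, to show that $\sum_{j=1}^n(1/j+b_{k,j})=0$. Here that formula is just $Q(1)=0$.

\section{Applications}

We briefly show how the applications in \cite{mdks} follow from \eqref{eq:logpoint}.

\subsection{Model Averaging}

Consider positive model densities $p(x|\theta)$, a data distribution $\nu$, a distribution $\varrho$ over $\theta$, and the mixture $\mu(x)=\E_{\theta\sim\varrho}[p(x|\theta)]$. The left inequality in \eqref{eq:logpoint} gives
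\[
-\log\mu(x)\leq-\log p(x|\theta)-Q\bigl(p(x|\theta)/\mu(x)\bigr).
\]
When the terms are integrable, averaging over $\nu\otimes\varrho$ yields the cross-entropy bound of \cite[Theorem~5]{mdks}.

\subsection{Log-Likelihood Estimation}

In a variational autoencoder, $X$ is an importance weight and $\log m$ is the log-likelihood. Following \cite{burda,struski}, the authors of \cite{mdks} tighten their bounds by replacing $X$ with the mean $\overline X_N$ of independent copies $X_1,\dots,X_N$. By \eqref{eq:logpoint}, this gives
\begin{equation}\label{eq:bracket}
\E\{\log\overline X_N+Q(\overline X_N/m)\}\leq\log m\leq\E\{\log\overline X_N-Q(m/\overline X_N)\}.
\end{equation}
They support convergence empirically. Under moment assumptions, it follows by a standard uniform integrability argument.

\begin{cor}
If $\E X^n$ and $\E X^{-n}$ are finite, then both bounds in \eqref{eq:bracket} tend to $\log m$ as $N\to\infty$.
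\end{cor}

\begin{proof}
For each integer $j$ with $|j|\leq n$, convexity gives $0\leq\overline X_N^{\,j}\leq\frac1N\sum_{l=1}^NX_l^j$. Averages of identically distributed integrable variables are uniformly integrable, so the strong law of large numbers implies $\E\overline X_N^{\,j}\to m^j$. Hence $\E\{Q(\overline X_N/m)\}$ and $\E\{Q(m/\overline X_N)\}$ both tend to $Q(1)=0$. The two bounds are finite, since $|\log u|\leq u+1/u$. They enclose $\log m$, and their difference tends to $0$.
\end{proof}

\section{Conclusions}

The general bounds of \cite{mdks} follow from $k$ uses of the property that underlies Jensen's inequality, with no remainder formula, intermediate point, or sign cases in the induction. The logarithmic bounds follow from one derivative written in two ways.

\paragraph{Limitations}
Both theorems are due to the authors of \cite{mdks}, as is the final step of integrating a pointwise inequality with its arguments taken in both orders. Their proof of Theorem~\ref{thm:main} is already short for a reader who takes Taylor's theorem for granted. Our gain there is that this prerequisite disappears, and relative to the induction of \cite{bl} the gain is modest. The chain \eqref{eq:chain} is elementary enough to be folklore, and we claim no priority for it as a calculus argument. For Theorem~\ref{thm:log}, the proof is shorter even if Taylor's theorem is granted.

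\end{document}
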